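# A Short Convergence Proof for Markovian Adam

Claude

*Autonomous unpublished manuscript*

**Abstract**

In reinforcement learning, gradient samples come from a Markov chain whose mixing time is rarely known. For this setting Chernyavskiy et al. proposed `MAdam`, a combination of Adam with a multi-level Monte Carlo gradient estimator, and proved a non-convex convergence bound. We give a short, self-contained proof of that bound over its whole parameter range. One summation by parts, valid on every trajectory, removes the momentum. What remains is a one-step estimate that follows from the Cauchy–Schwarz inequality. The resulting bound has explicit constants and is somewhat sharper than the original.

## 1 Introduction

The analysis of Adam (Kingma & Ba, 2014) is complicated by the correlation between the numerator and the denominator of its update. Momentum spreads this correlation over the whole history. Markovian data add two further difficulties: the multi-level Monte Carlo (MLMC) estimator is biased, and its size is well controlled only in mean square.

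Chernyavskiy et al. handle these difficulties by extending the argument of Défossez et al. (2022). They expand the momentum into past gradients, introduce a surrogate denominator for each pair of iteration and lag, and control the errors by three tuned Fenchel–Young inequalities. Their proof also imports four summation estimates and a variance bound for Markov chains, and it uses a second mixing argument for the bias.

We separate the momentum from the randomness instead. Our contributions are the following.

1. We bound the accumulated correlation between the true gradient and the *momentum-free* direction by a deterministic argument (Lemma 3). It uses no sum over lags and no auxiliary iterate.
2. We combine this with a one-step inequality (Lemma 4) to prove the theorem of Chernyavskiy et al. (Theorem 1). All ingredients beyond textbook inequalities are proved here, including the MLMC estimates.
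3. The same proof gives an explicit bound (Theorem 2) that stays finite at $\beta_1=0$ and at $\beta_1=\beta_2$.

## 2 Background

### 2.1 Stochastic optimization

The problem is

$$\min_{\theta\in\mathbb R^d}\big\{f(\theta):=\mathbb E_{Z\sim\mu}[f(\theta,Z)]\big\},$$

where, as usual, $\nabla f(\theta)=\mathbb E_{Z\sim\mu}[\nabla f(\theta,Z)]$ and $f^*:=\inf f>-\infty$. The samples $Z_0,Z_1,\dots$ form a Markov chain with kernel $P$ and invariant distribution $\mu$. The norm $\|\cdot\|$ is Euclidean. Products, quotients, roots and inequalities of vectors are taken coordinatewise.

### 2.2 The Markovian Adam algorithm

We number the iterations as in system (11) of Chernyavskiy et al., to which their theorem refers.

**Algorithm 1** `MAdam`

*Parameters:* $\alpha,\varepsilon>0$, decay rates $\beta_1,\beta_2$, positive integers $T,B$, and $M\ge1$.

*Initialization:* $\theta_0\in\mathbb R^d$, $m_0=v_0=0$, $n_0=0$.

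For $t=1,\dots,T$:

1. Draw $J_t$ with $\mathbb P\{J_t=j\}=2^{-j}$, $j\ge1$, independently of the chain and of the earlier draws.
2. With $\bar g_{t,j}:=(2^jB)^{-1}\sum_{k=1}^{2^jB}\nabla f(\theta_{t-1},Z_{n_{t-1}+k})$, set
$$g_t=\bar g_{t,0}+\mathbf 1\{2^{J_t}\le M\}\,2^{J_t}(\bar g_{t,J_t}-\bar g_{t,J_t-1}).$$
3. Set $m_t=\beta_1m_{t-1}+g_t$, $\;v_t=\beta_2v_{t-1}+g_t^2$ and $n_t=n_{t-1}+2^{J_t}B$.
4. Set $\theta_t=\theta_{t-1}-\alpha_tm_t/\sqrt{v_t+\varepsilon}$, where $\alpha_t=\alpha(1-\beta_1)\sqrt{(1-\beta_2^t)/(1-\beta_2)}$.

*Output:* $\theta_N$, where $N$ is drawn independently with $\mathbb P\{N=j\}\propto1-\beta_1^{T-j}$ for $0\le j<T$.

We write $\mathbb E_t$ for the expectation conditional on $J_1,\dots,J_{t-1}$ and $Z_0,\dots,Z_{n_{t-1}}$.

## 3 Main results

We work under the three assumptions of Chernyavskiy et al.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$.

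**Assumption 2.** For some $R\ge\sqrt\varepsilon$, almost surely $\|\nabla f(\theta,Z)\|\le R-\sqrt\varepsilon$ for all $\theta$.

**Assumption 3.** The chain is stationary and uniformly geometrically ergodic, with mixing time $\tau\in\{1,2,\dots\}$. That is, for a constant $C_0\ge1$, every state $z$ and every $k\ge1$,

$$\int|P^k(z,dz')-\mu(dz')|\le C_0\,2^{-k/\tau}.$$

Put

$$R_g^2:=(1+B^{-1}\tau\log_2M)R^2,\qquad\mu_g^2:=\frac{\tau R^2}{BM},\qquad\tilde T:=T-\frac{\beta_1}{1-\beta_1}.$$

**Theorem 1** (Chernyavskiy et al., Theorem 1)**.** Suppose that Assumptions 1–3 hold, $0\le\beta_1<\beta_2<1$ and $T>\max\{\beta_1/(1-\beta_1),\tau\}$. Then

$$\begin{aligned}\mathbb E\big[\|\nabla f(\theta_N)\|^{4/3}\big]^{3/2}=\mathcal O\Bigg(&R_g\frac{f(\theta_0)-f^*}{\alpha\tilde T}+\frac{\Delta}{\tilde T}\bigg[\ln\Big(1+\frac{R_g^2}{\varepsilon(1-\beta_2)}\Big)-T\ln\beta_2\bigg]\\&+\frac{dR_g\mu_g}{\tilde T}\bigg[T-\tau+\Big(\frac{\beta_1}{\beta_2}\Big)^{-\tau}\mathbb E\Delta_\tau\bigg]\frac{1-\beta_1}{(1-\beta_1/\beta_2)\sqrt{1-\beta_2}}\Bigg).\end{aligned}\tag{1}$$

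The implied constant depends only on $C_0$, and

$$\Delta:=\frac{\alpha dR_gL(1-\beta_1)}{(1-\beta_1/\beta_2)(1-\beta_2)}+\frac{2\alpha^2dL^2\beta_1}{(1-\beta_1/\beta_2)(1-\beta_2)^{3/2}}+\frac{12dR_g^2\sqrt{1-\beta_1}}{(1-\beta_1/\beta_2)^{3/2}\sqrt{1-\beta_2}},$$

$$\Delta_\tau:=\sum_{t=1}^{\tau}\frac{\|\nabla f(\theta_t)\|}{\sqrt{\mathbb E_t\|g_t\|^2+\varepsilon}}.$$

**Reading of the original statement.** Four points in the source need interpretation. Appendix D shows that the first two cannot be taken literally.

- Its pseudocode omits $\bar g_{t,0}$ when $2^{J_t}\le M$. We use the standard estimator, which is the one analysed in the proof of its Lemma 2.
- It displays the ergodicity bound state by state, with an unspecified constant. We use the standard total variation form. On a finite state space, this follows from the displayed form by summing over the states.
- The quantity $\Delta_\tau$ is random, so it enters (1) through its expectation.
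- The restatement in its appendix prints $\mathbb E\|\nabla f\|^2$ on the left. Its main theorem, the discussion and the last line of the proof all have the $4/3$-moment, which is what we prove.

We deduce Theorem 1 from an explicit bound. Let

$$\sigma:=\sqrt{20C_0}\,R_g,\qquad\nu:=\sqrt{20C_0}\,\mu_g,\qquad\Lambda:=\ln\Big(1+\frac{\sigma^2}{\varepsilon(1-\beta_2)}\Big)-T\ln\beta_2 .$$

**Theorem 2** (Explicit bound)**.** Suppose that Assumptions 1–3 hold, $0<\beta_2<1$ and $0\le\beta_1\le\beta_2$. For every $T\ge1$,

$$\begin{aligned}\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla f(\theta_t)\|^{4/3}\big]^{3/2}\le{}&4\sigma\frac{f(\theta_0)-f^*}{\alpha}+d\Lambda\bigg(\frac{16\alpha\sigma L}{(1-\beta_1)(1-\beta_2)}+\frac{20\sigma^2}{\sqrt{(1-\beta_1)(1-\beta_2)}}\bigg)\\&+\frac{4\nu}{\sqrt{1-\beta_2}}\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta_t)\|.\end{aligned}\tag{2}$$

**Discussion.** The last sum in (2) is at most $TR$. Unlike (1), the bound has no $L^2$ term, no negative power of $1-\beta_1/\beta_2$ and no factor exponential in $\tau$. Its bias term does not contain $d$.

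The factor $(\beta_1/\beta_2)^{-\tau}$ makes (1) uninformative at $\beta_1=0$, the value chosen in Corollary 1 of Chernyavskiy et al. Their rate follows directly from (2).

**Corollary 1** (Parameter tuning)**.** Under Assumptions 1–3, take $T\ge2$, $\alpha=T^{-1/2}$, $\beta_1=0$, $\beta_2=1-1/T$, $M=T^2$ and $B=1$. Then

$$\mathbb E\big[\|\nabla f(\theta_N)\|^{4/3}\big]^{3/2}=\tilde{\mathcal O}\bigg(\frac{\sqrt\tau R\,(f(\theta_0)-f^*)+d(\tau R^2+\sqrt\tau RL)}{\sqrt T}\bigg).$$

The proofs are in Appendix C.

## 4 Conclusion

The convergence of `MAdam` rests on three separate facts. Mixing controls the bias and the second moment of the estimator. These two quantities control a single step without momentum. Momentum then costs only a term proportional to the relative growth of the denominator, and that growth sums to a logarithm. The last fact is deterministic, so the proof never has to decorrelate a gradient from later denominators.

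## References

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020.

A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.

A. Chernyavskiy, A. Veprikov, V. Solodkin, A. Beznosikov, and A. Panov. An out-of-shelf multi-level Monte Carlo approach for average-reward reinforcement learning. Manuscript.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022. arXiv:2003.02395.

R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

A. Godichon-Baggioni, G. Lang, S. Le Corff, J. Stoehr, and S. Surendran. Convergence of multi-level Markov chain Monte Carlo adaptive stochastic gradient algorithms. arXiv:2601.22799, 2026.

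Y. Hong and J. Lin. On convergence of Adam for stochastic optimization under relaxed assumptions. arXiv:2402.03982, 2024.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

H. Peng, S. Qin, Y. Yu, F. Jiang, H. Wang, and Z. Lin. Simple convergence proof of Adam from a sign-like descent perspective. arXiv:2507.05966, 2025.

B. Wang, J. Fu, H. Zhang, N. Zheng, and W. Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. *NeurIPS*, 2023.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.

F. Zou, L. Shen, Z. Jie, W. Zhang, and W. Liu. A sufficient condition for convergences of Adam and RMSProp. *CVPR*, 2019.

*The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$.* Preprint, arXiv:2612.33258, 2026.

# Supplementary Material

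## A Related work

**Convergence proofs for Adam.** The closest argument is that of Défossez et al. (2022), on which Chernyavskiy et al. build. We keep three devices from this line of work: a predictable surrogate for the denominator, a logarithmic telescoping sum, and the Hölder step leading to the $4/3$-moment. In the non-convex setting they go back to Ward et al. (2019), and Zou et al. (2019) applied them to Adam. Our Lemma 4 is a shortened version, allowing bias, of the momentum-free descent lemma of Défossez et al. Peng et al. (2025) give a different simplification. Their rates assume a lower bound on the normalized update or on its mean, which is not among Assumptions 1–3.

**Treatment of momentum.** The ingredients of Lemma 3 also have precedents. Alacaoglu et al. (2020) solve the momentum recursion for the current gradient, and Chen et al. (2019) express the error through the variation of the effective step sizes. The relative variation is used by Hong & Lin (2024) and, for heavy-tailed noise, in arXiv:2612.33258, Appendix D.3. Wang et al. (2023) use the ratio $\beta_1/\sqrt{\beta_2}$ to define an auxiliary iterate, and they place a constant noise level in the surrogate. Their longer proof allows unbounded gradients but assumes an unbiased oracle. What we add is to derive the whole momentum estimate from the two relations (5) below, on each trajectory and with the dependence on $\beta_1$ that Theorem 1 requires.

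**Multi-level Monte Carlo with Markovian noise.** The estimator and bounds of the type in Lemma 1 are due to Dorfman & Levy (2022) and Beznosikov et al. (2023). We include a proof for completeness. Godichon-Baggioni et al. (2026) analyse MLMC versions of AdaGrad and AMSGrad with clipped preconditioners, which differ from Algorithm 1.

## B Auxiliary lemmas and facts

### B.1 Hölder inequality

Let $X\ge0$ and $Y>0$ be random variables. Hölder's inequality with exponents $3/2$ and $3$, applied to $X^{4/3}=(X^2/Y)^{2/3}(Y^2)^{1/3}$, gives

$$\mathbb E[X^{4/3}]^{3/2}\le\mathbb E[X^2/Y]\;\mathbb E[Y^2]^{1/2}.\tag{3}$$

### B.2 Descent inequality

Under Assumption 1, for all $\theta,h\in\mathbb R^d$,

$$\langle\nabla f(\theta),h\rangle\le f(\theta)-f(\theta-h)+\tfrac L2\|h\|^2.\tag{4}$$

## C Proof of the convergence rate

### C.1 Notations

Define the scalars

$$w:=\frac1{1-\beta_1},\qquad\rho:=\frac{\beta_1}{\sqrt{\beta_2}},\qquad\Omega_t:=\Big(\sum_{j=0}^{t-1}\beta_2^j\Big)^{1/2}\le\Omega:=\frac1{\sqrt{1-\beta_2}}.$$

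The step size $\alpha_t=\alpha\Omega_t/w$ is nondecreasing. Since $\beta_1\le\beta_2<1$, we have $\rho^2\le\beta_1\le\rho<1$. Define also the vectors

$$G_t:=\nabla f(\theta_{t-1}),\quad s_t:=\sqrt{v_t+\varepsilon},\quad u_t:=\frac{m_t}{s_t},\quad U_t:=\frac{g_t}{s_t},\quad q_t:=\frac{\sqrt{\beta_2}\,s_{t-1}}{s_t}.$$

Assumption 2 gives $\|G_t\|\le R\le\sigma$ and $\varepsilon\le\sigma^2$. The recursion for $m_t$ and the inequality $s_t^2\ge\beta_2s_{t-1}^2+g_t^2$ become

$$u_t=\rho\,q_tu_{t-1}+U_t,\qquad q_t^2+U_t^2\le1,\tag{5}$$

with $u_0=0$. All errors other than the bias will be measured by

$$S:=\sum_{t=1}^T\sum_{i=1}^d(1-q_{t,i}^2)\ \ge\ \sum_{t=1}^T\|U_t\|^2 .$$

### C.2 Technical lemmas

The hypotheses of Theorem 2 are in force throughout.

**Lemma 1** (The estimator)**.** We have $\mathbb E_t\|g_t\|^2\le\sigma^2$ and $\|\mathbb E_tg_t-G_t\|\le\nu$.

*Proof.* Let $\xi_k:=\nabla f(\theta_{t-1},Z_{n_{t-1}+k})-G_t$, so that $\|\xi_k\|\le2R$. For $k<l$, condition further on the chain up to position $n_{t-1}+k$. The levels $J$ are independent of the chain, so the Markov property and Assumption 3 bound the norm of the conditional mean of $\xi_l$ by $C_0R\,2^{-(l-k)/\tau}$. Hence $|\mathbb E_t\langle\xi_k,\xi_l\rangle|\le2C_0R^2\,2^{-(l-k)/\tau}$. Since $\sum_{r\ge1}2^{-r/\tau}\le\tau/\ln2$, for any fixed choice of signs,

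$$\mathbb E_t\Big\|\sum_{k=1}^n\pm\xi_k\Big\|^2\le4nR^2\Big(1+\frac{C_0\tau}{\ln2}\Big)\le10C_0\tau R^2n.\tag{6}$$

Let $K:=\lfloor\log_2M\rfloor$. The correction $2^j(\bar g_{t,j}-\bar g_{t,j-1})$ equals $B^{-1}\sum_{k=1}^{2^jB}\pm\xi_k$, with minus signs on the first half and plus signs on the second. Averaging over $J_t$ and using (6),

$$\mathbb E_t\|g_t\|^2\le2R^2+2\sum_{j=1}^K2^{-j}\,\frac{10C_0\tau R^2\,2^j}{B}\le\sigma^2 .$$

The mean over $J_t$ telescopes to $\mathbb E_tg_t=\mathbb E_t\bar g_{t,K}$. Jensen's inequality, (6) and $2^K\ge M/2$ then give

$$\|\mathbb E_tg_t-G_t\|^2\le\frac{10C_0\tau R^2}{2^KB}\le\nu^2.\qquad\square$$

In particular,

$$\mathbb E\|v_t\|_1=\sum_{j=1}^t\beta_2^{t-j}\,\mathbb E\|g_j\|^2\le\sigma^2\Omega_t^2.\tag{7}$$

The Markov chain plays no further role.

**Lemma 2** (Size of the updates)**.** On every trajectory, $\|u_t\|_\infty\le\sqrt w$ and $\sum_{t=1}^T\|u_t\|^2\le4w^2S$. Moreover, $\mathbb ES\le d\Lambda$.

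*Proof.* By (5) and the Cauchy–Schwarz inequality,

$$u_t^2\le(q_t^2+U_t^2)(\rho^2u_{t-1}^2+1)\le\beta_1u_{t-1}^2+1.$$

Induction gives $u_t^2\le w$.

Let $A:=(\sum_{t\le T}\|u_t\|^2)^{1/2}$. By (5) and the triangle inequality, $A\le\rho A+\sqrt S$. As $1-\rho\ge(1-\rho^2)/2\ge1/(2w)$, we get $A\le2w\sqrt S$.

Finally, $1-x\le-\ln x$ yields

$$S\le\sum_{i=1}^d\sum_{t=1}^T\ln\frac{s_{t,i}^2}{\beta_2s_{t-1,i}^2}=\sum_{i=1}^d\Big[\ln\Big(1+\frac{v_{T,i}}\varepsilon\Big)-T\ln\beta_2\Big].$$

Jensen's inequality and (7) give $\mathbb ES\le d\Lambda$. $\square$

**Lemma 3** (Removing the momentum)**.** On every trajectory,

$$\sum_{t=1}^T\alpha_t\langle G_t,U_t\rangle\le\frac{f(\theta_0)-f^*}{w}+4Lw^2\alpha_T^2S+\sigma\sqrt w\,\alpha_T(S+2d).$$

*Proof.* Put $c_t:=\alpha_{t+1}q_{t+1}$ for $t<T$, and $c_T:=0$. Substitute $U_t=u_t-\rho q_tu_{t-1}$ and collect the coefficient of each $u_t$. The left-hand side becomes $\sum_{t=1}^T\langle\alpha_tG_t-\rho c_tG_{t+1},u_t\rangle$, which equals

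$$(1-\rho)\sum_{t=1}^T\langle G_t,\alpha_tu_t\rangle+\rho\sum_{t=1}^T\langle G_t-G_{t+1},\alpha_tu_t\rangle+\rho\sum_{t=1}^T\langle(\alpha_t-c_t)G_{t+1},u_t\rangle .$$

Recall that $\alpha_tu_t=\theta_{t-1}-\theta_t$. Apply (4) to the first sum and the Lipschitz bound to the second. Together they contribute at most

$$(1-\rho)\big(f(\theta_0)-f^*\big)+L\alpha_T^2\sum_{t=1}^T\|u_t\|^2\le\frac{f(\theta_0)-f^*}w+4Lw^2\alpha_T^2S,$$

by $\rho\ge\beta_1$ and Lemma 2.

Since $\|G_{t+1}\|_\infty\le\sigma$ and $\|u_t\|_\infty\le\sqrt w$, the third sum contributes at most $\sigma\sqrt w\sum_{t,i}|\alpha_t-c_{t,i}|$. For $t<T$, using $0\le1-q\le1-q^2$ on $[0,1]$,

$$|\alpha_t-c_{t,i}|\le(\alpha_{t+1}-\alpha_t)+\alpha_T(1-q_{t+1,i}^2),$$

while $|\alpha_T-c_{T,i}|=\alpha_T$. Hence $\sum_{t,i}|\alpha_t-c_{t,i}|\le\alpha_T(S+2d)$. $\square$

**Lemma 4** (One step without momentum)**.** For every $t$,

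$$\mathbb E\big[\|G_t\|^{4/3}\big]^{3/2}\le4\Omega_t\,\mathbb E\big[\sigma\langle G_t,U_t\rangle+\sigma^2\|U_t\|^2+\nu\|G_t\|\big].$$

*Proof.* Fix a coordinate $i$ and write $G,g,s,U$ for the $i$-th coordinates of $G_t,g_t,s_t,U_t$. Set

$$a:=\sqrt{\varepsilon+\beta_2v_{t-1,i}},\qquad b:=a+\sigma,\qquad e:=\mathbb E_tg-G .$$

These three quantities and $G$ are known before iteration $t$. From $s=\sqrt{a^2+g^2}$ we get $0\le s-a\le|g|$. Thus $(s-b)^2\le g^2+\sigma^2$, and $\mathbb E_t(s-b)^2\le2\sigma^2$ by Lemma 1.

Multiply the identity $g=bU+(s-b)U$ by $G$, take $\mathbb E_t$ and apply the Cauchy–Schwarz inequality:

$$G^2+Ge\le b\,\mathbb E_t[GU]+|G|\sqrt{2\sigma^2\,\mathbb E_tU^2}\le b\,\mathbb E_t[GU]+\frac{G^2}2+\sigma^2\,\mathbb E_tU^2 .$$

Rearranging and dividing by $b\ge\sigma$ gives

$$\frac{G^2}{2b}\le\mathbb E_t[GU]+\sigma\,\mathbb E_tU^2+\frac{|Ge|}\sigma .$$

In every coordinate, $b\le Y:=\sigma+\sqrt{\varepsilon+\beta_2\|v_{t-1}\|_1}$. Sum over the coordinates, use the bias bound of Lemma 1 and take expectations:

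$$\mathbb E\frac{\|G_t\|^2}{2Y}\le\mathbb E\Big[\langle G_t,U_t\rangle+\sigma\|U_t\|^2+\frac\nu\sigma\|G_t\|\Big].$$

By (7), $\varepsilon\le\sigma^2$ and $1+\beta_2\Omega_{t-1}^2=\Omega_t^2$, we have $\mathbb E[Y^2]^{1/2}\le\sigma+\sigma\Omega_t\le2\sigma\Omega_t$. Now apply (3) with $X=\|G_t\|$. $\square$

### C.3 Proof of the main theorem

*Proof of Theorem 2.* Since $\Lambda\ge\ln2>2/3$, Lemma 2 gives $\mathbb ES+2d\le4d\Lambda$. Multiply Lemma 3 by $w/\alpha$ and take expectations:

$$\sum_{t=1}^T\Omega_t\,\mathbb E\langle G_t,U_t\rangle\le\frac{f(\theta_0)-f^*}\alpha+4d\Lambda\big(\alpha Lw\Omega^2+\sigma\sqrt w\,\Omega\big).$$

Also $\sum_t\Omega_t\,\mathbb E\|U_t\|^2\le\Omega\,\mathbb ES\le\sqrt w\,\Omega\,d\Lambda$. Summing Lemma 4 over $t$ and inserting these two bounds, we obtain

$$\sum_{t=1}^T\mathbb E\big[\|G_t\|^{4/3}\big]^{3/2}\le4\sigma\frac{f(\theta_0)-f^*}\alpha+d\Lambda\big(16\alpha\sigma Lw\Omega^2+20\sigma^2\sqrt w\,\Omega\big)+4\nu\Omega\sum_{t=1}^T\mathbb E\|G_t\| .$$

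This is (2). $\square$

*Proof of Theorem 1.* Since $\sum_{j<T}(1-\beta_1^{T-j})\ge\tilde T$, each value of $N$ has probability at most $1/\tilde T$. By the convexity of $x\mapsto x^{3/2}$,

$$\mathbb E\big[\|\nabla f(\theta_N)\|^{4/3}\big]^{3/2}\le\frac1{\tilde T}\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla f(\theta_t)\|^{4/3}\big]^{3/2}.\tag{8}$$

It remains to compare (2), divided by $\tilde T$, with (1). Replacing $\sigma,\nu$ by $R_g,\mu_g$ costs a factor depending only on $C_0$. This includes the logarithm, because $\ln(1+cx)\le c\ln(1+x)$ for $c\ge1$ and $x\ge0$. The first terms therefore match.

For the second term, let $D_1,D_2,D_3$ be the three summands of $\Delta$. As $(1-\beta_1/\beta_2)^{-1}\ge w$,

$$D_1\ge\alpha dR_gL\Omega^2,\qquad D_2\ge\alpha^2dL^2\beta_1w\Omega^3,\qquad D_3\ge dR_g^2w\Omega .$$

Using $w=1+\beta_1w\le1+\sqrt{\beta_1}\,w$, we get

$$\alpha dR_gLw\Omega^2\le D_1+\sqrt{D_2D_3}\le\Delta,\qquad dR_g^2\sqrt w\,\Omega\le D_3\le\Delta .$$

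For the third term, Lemma 1 shows that each denominator in $\Delta_\tau$ is at most $\sqrt2\,\sigma$. Because $T>\tau$, the indices $1,\dots,\tau$ lie in $\{0,\dots,T-1\}$, and each of the other $T-\tau$ gradients has norm at most $\sigma$. Hence

$$4\nu\Omega\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta_t)\|\le4\sqrt2\,\sigma\nu\Omega\,\big(T-\tau+\mathbb E\Delta_\tau\big).$$

The additional factors $d$, $(\beta_1/\beta_2)^{-\tau}$ and $(1-\beta_1)/(1-\beta_1/\beta_2)$ in (1) are all at least $1$. $\square$

*Proof of Corollary 1.* Here $\tilde T=T$, $\Omega=\sqrt T$, $\Lambda=\tilde{\mathcal O}(1)$, $\sigma=\tilde{\mathcal O}(\sqrt\tau R)$ and $\nu=\mathcal O(\sqrt\tau R/T)$. Insert these values in (2), bound the last sum by $TR$, and apply (8). $\square$

## D Two remarks on the hypotheses

This section is not used in the proof. It justifies the first two readings in Section 3. Take

$$d=\varepsilon=B=L=\tau=1,\quad R=4,\quad f(\theta)=\sqrt{1+\theta^2},$$

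$$\beta_1=\tfrac12,\quad\beta_2=1-\tfrac1T,\quad\alpha=T^{-1/2},\quad M=T^2 .$$

Then $\Delta_\tau\le1$, and for fixed $\theta_0$ the expression inside $\mathcal O(\cdot)$ in (1) tends to $0$ as $T\to\infty$.

**The term $\bar g_{t,0}$ is needed.** Let the gradients be noiseless and $\theta_0=1$. Without this term, $g_t=0$ whenever $2^{J_t}\le M$. With probability at least $1-2T/M$ the method never moves, so the left-hand side of (1) does not tend to $0$.

**A state-by-state mixing bound does not give a universal constant.** Let $\ell$ be odd, and let $Z_n\in\{\pm1\}^\ell$ record the last $\ell$ terms of a sequence of independent fair signs. Then $|P^k(z,\{z'\})-\mu(\{z'\})|\le2^{-k}$ for all $k$ and $\ell$. Take $\theta_0=0$ and

$$f(\theta,z)=f(\theta)+2\theta\,\operatorname{sign}(z_1+\dots+z_\ell).$$

The number $n_T$ is almost surely finite, and its law does not depend on $\ell$. The sum of the signs changes by at most $2$ per transition, and its initial absolute value tends to infinity in probability as $\ell\to\infty$. For $\ell$ large in terms of $T$, the sum therefore keeps its sign throughout the run with probability at least $1/2$.

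On that event all $g_t$ have the same sign and $1\le|g_t|\le3$. Each step moves in the same direction by at least $\alpha_t/\sqrt{1+9\Omega_t^2}\ge\alpha/7$. Thus $|f'(\theta_t)|\ge1/\sqrt2$ for all $t\ge7\sqrt T$, and again the left-hand side of (1) does not tend to $0$.
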